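# How Far Beyond Power Laws Is the Gittins Policy Tail-Optimal in the M/G/1?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scully and van Kreveld proved that in an M/G/1 queue with load $\rho$ and power-law-like job size $X$, response time under the Gittins policy satisfies $P(T>t)\sim P(X>(1-\rho)t)$. We extend their theorem to a strictly larger class, which includes the lognormal distributions. The class is defined by a finite moment of order above one and two growth conditions on the tail.

We then find where in this class Gittins stops being tail-optimal. Let $\alpha(x)$ be $x$ times the hazard rate of $X$, or of any distribution with an asymptotically equivalent tail. Suppose $\alpha(x)x^{-1/\alpha(x)}$ has a limit $\Lambda_\infty\in[0,\infty]$. We prove that, over all stationary policies $\pi$,
$$\inf_\pi\ \limsup_{t\to\infty}\frac{P(T_\pi>t)}{P(T_{\rm Gittins}>t)}=\exp\Big(-\frac{\rho\Lambda_\infty}{1-\rho}\Big).$$
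So Gittins is tail-optimal exactly when $\Lambda_\infty=0$, and the boundary lies at $\alpha(x)\sim\log x/\log\log x$. Past the boundary, a modified Gittins policy approaches the infimum without knowing job sizes and with near-optimal mean response time.

## 1 Introduction

A scheduler that knows the job size distribution but not individual sizes minimizes M/G/1 mean response time by using the Gittins policy [2]. Scully and van Kreveld [12] asked whether the same policy also optimizes the asymptotic tail of response time. Their main theorem for heavy tails says that Gittins has the *reduced-load tail*
$$P(T>t)\sim P(X>(1-\rho)t) \tag{1.1}$$
whenever $X$ is *nicely heavy-tailed*, a class of distributions whose tails lie between two power laws. They take (1.1) as the definition of tail optimality, and they leave broader classes of distributions open.

**Question 1.1.** Does Gittins satisfy (1.1) for heavy tails that are lighter than every power law?

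Once we leave power laws, the benchmark (1.1) itself needs justification.

**Question 1.2.** For which heavy tails can no policy improve on Gittins's tail?

**Question 1.3.** When improvement is possible, does it require knowing job sizes or giving up near-optimal mean response time?

We study these questions for *broadly heavy-tailed* job sizes (Definition 4.1). This class contains the nicely heavy-tailed distributions, the lognormals, and the tails $\exp(-(\log x)^q)$ for all $q>1$. Our contributions are as follows.

- *Tail of Gittins:* We prove (1.1) for the whole class (Theorem 4.5).
- *Lower bound:* When $\alpha(x)x^{-1/\alpha(x)}$ is bounded, we bound the asymptotic tail of every stationary policy from below, even if the policy knows all sizes and future arrivals (Theorem 4.6).
- *Upper bound:* When $\alpha(x)x^{-1/\alpha(x)}$ is bounded away from zero, we improve on Gittins's tail without using sizes, at arbitrarily small cost in the mean (Theorem 4.7).
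- *Exact boundary:* The two bounds agree whenever $\alpha(x)x^{-1/\alpha(x)}$ converges in $[0,\infty]$ (Theorem 4.8).

For example, if $P(X>x)=\exp(-(\log x)^q)$ for $x\ge1$, with $q>1$, then Gittins is tail-optimal if and only if $q<2$. None of these distributions is covered by [12].

## 2 Prior Work

### 2.1 Policies with the Reduced-Load Tail

For power-law-like sizes, (1.1) holds under Processor Sharing, Foreground-Background, and Shortest Remaining Processing Time [8, 9]. For Gittins, it was proved under a hazard rate condition in [11] and for all nicely heavy-tailed sizes in [12, Theorem 4.7]. Jelenković and Momčilović [4] prove (1.1) for Processor Sharing on a class that includes the lognormals. They do not treat Gittins or optimality among policies.

Our analysis of Gittins uses one lemma from [12] and one from the SOAP framework [10]. We replace the moment estimates of [11, 12] with a split into small and large summands, a standard device in heavy-tailed large deviations [7].

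### 2.2 Lower Bounds for Arbitrary Policies

Wierman and Zwart [13] observe that serving a huge job too quickly delays a great many small jobs. Yu and Scully [14, Appendix A] deduce that the constant in (1.1) is optimal for regularly varying sizes. They note that intermediate regular variation, which is the setting of [12], would need a generalization of the result of [13]. Our lower bound is a quantitative form of the Wierman–Zwart observation. It covers the setting of [12] and remains sharp up to the boundary.

### 2.3 Modified Priority Rules

Li, Harchol-Balter, and Scheller-Wolf [5, 6] give extra service to large jobs to optimize the tail in multiserver queues with regularly varying sizes. We show that extra service for large jobs helps with a single server too, once the boundary is crossed. Our policy is steered by a simulated queue, an idea also used in the Fair Sojourn Protocol [1]. Optimal tail constants for light-tailed sizes are found in [3, 14]; we do not address that case.

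## 3 Model and the Gittins Policy

Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $X>0$, and $\rho=\lambda E[X]<1$. Service is preempt-resume. We write
$$\bar F(x)=P(X>x),\qquad H(x)=-\log\bar F(x),\qquad \ell(x)=\frac{\log x}{\log\log x},\qquad u=(1-\rho)t.$$

A *policy* is any way of serving jobs after their arrival, at total rate at most one, that makes the sequence of triples (interarrival time, size, response time) stationary. We write $T_\pi$ for the response time under $\pi$ of a tagged job $J$, which arrives at time $0$ and has size $X$. A policy is *nonclairvoyant* if it uses only past arrivals, service, and completions.

A job's *age* is the service it has received. The *Gittins* policy gives a job of age $a$ the rank
$$r(a)=\inf_{b>a}\frac{\int_a^b\bar F(y)\,dy}{\bar F(a)-\bar F(b)}$$
and serves the job of least rank, breaking ties by arrival order. As in [12], we assume throughout that $r$ is piecewise continuous and piecewise monotonic, with finitely many pieces in each compact interval. We write $T_{\rm Gtn}$ for response time under Gittins, and $T(x)$ for its version conditional on $X=x$.

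Let $A(\tau)$ be the work arriving in $(0,\tau)$. If $E[X^p]<\infty$ with $p\in(1,2)$, the Marcinkiewicz–Zygmund strong law at integer times, together with monotonicity of $A$, gives
$$\sup_{\tau\le t}|A(\tau)-\rho\tau|=o(t^{1/p})\quad\text{almost surely.}\tag{3.1}$$
Whenever we assume $E[X^p]<\infty$ for some $p>1$, we take $p<2$ without loss of generality.

## 4 Heavy-Tailed Job Sizes Beyond Power Laws

### 4.1 Background and Definitions

In [12], $X$ is *nicely heavy-tailed* if $\bar F$ is positive, has both Matuszewska indices in $(-\infty,-1)$, and is of intermediate regular variation. The last condition says that $\bar F(y)\sim\bar F(x)$ whenever $y\sim x\to\infty$. We use a weaker set of assumptions.

**Definition 4.1.** $X$ is *broadly heavy-tailed* if $\bar F$ is positive and

1. $E[X^p]<\infty$ for some $p>1$;
2. $\bar F(x+x^{1-\varepsilon})\sim\bar F(x)$ for every $\varepsilon\in(0,1)$;
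3. $H(2x)-H(x)=o(H(\sqrt x))$.

**Definition 4.2.** A *local exponent* of $X$ is a locally bounded measurable function $\alpha\ge0$ such that, for some $x_0,C>0$,
$$\bar F(x)\sim C\exp\Big(-\int_{x_0}^x\frac{\alpha(y)}{y}\,dy\Big).$$
Given a local exponent, let
$$\Lambda(x)=\alpha(x)\,x^{-1/\alpha(x)},\qquad \Lambda_-=\liminf_{x\to\infty}\Lambda(x),\qquad \Lambda_+=\limsup_{x\to\infty}\Lambda(x),$$
with $\Lambda(x)=0$ where $\alpha(x)=0$.

If $X$ has a locally bounded hazard rate $h$, then $xh(x)$ is a local exponent. We need no density, however, and our results hold for any choice of local exponent.

**Definition 4.3.** The *tail constant* of $\pi$ and the *optimal tail constant* are
$$C_\pi=\limsup_{t\to\infty}\frac{P(T_\pi>t)}{\bar F((1-\rho)t)},\qquad C^*=\inf_\pi C_\pi .$$
Policy $\pi$ is *tail-optimal* if $C_\pi=C^*$.

This is the notion of strong tail optimality used in [14, Appendix A]. The next lemma relates the definitions and is proved in Appendix A.

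**Lemma 4.4.**

1. A nicely heavy-tailed $X$ has $E[X^p]<\infty$ for some $p>1$, and it has a local exponent $\alpha(x)=o(\sqrt{\log x})$.
2. If $\alpha(x)\le\ell(x)$ for large $x$, then $\Lambda(x)\to0$. If $\liminf\alpha(x)/\ell(x)>1$, then $\Lambda(x)\to\infty$.
3. If $E[X^p]<\infty$ for some $p>1$ and $\Lambda_+<\infty$, then $X$ is broadly heavy-tailed.

In particular, every nicely heavy-tailed distribution is broadly heavy-tailed.

### 4.2 Results

**Theorem 4.5.** If $X$ is broadly heavy-tailed, then $P(T_{\rm Gtn}>t)\sim\bar F((1-\rho)t)$.

**Theorem 4.6.** Suppose $E[X^p]<\infty$ for some $p>1$, and $X$ has a local exponent with $\Lambda_+<\infty$. Then every policy $\pi$ with $C_\pi<\infty$ satisfies
$$\liminf_{t\to\infty}\frac{P(T_\pi>t)}{\bar F((1-\rho)t)}\ge\exp\Big(-\frac{\rho\Lambda_+}{1-\rho}\Big).$$

**Theorem 4.7.** Suppose $X$ is broadly heavy-tailed and has a local exponent with $\Lambda_-\in(0,\infty]$. For every $\delta>0$, there is a work-conserving nonclairvoyant policy $\pi$ with
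$$C_\pi\le\exp\Big(-\frac{\rho\Lambda_-}{1-\rho}\Big)+\delta,\qquad E[T_\pi]\le E[T_{\rm Gtn}]+\delta .$$

Theorem 4.5 gives $C_{\rm Gtn}=1$. The three theorems and Lemma 4.4 therefore yield our main result.

**Theorem 4.8.**

1. If $E[X^p]<\infty$ for some $p>1$ and $\Lambda(x)\to0$, then Gittins is tail-optimal. The condition on $\Lambda$ holds whenever $\alpha(x)\le\log x/\log\log x$ for large $x$.
2. If $X$ is broadly heavy-tailed and $\Lambda_->0$, then Gittins is not tail-optimal.
3. If $X$ is broadly heavy-tailed and $\Lambda(x)\to\Lambda_\infty\in[0,\infty]$, then
$$C^*=\exp\Big(-\frac{\rho\Lambda_\infty}{1-\rho}\Big).$$

### 4.3 Comparison with the Theorem of Scully and van Kreveld

For $\kappa>0$, define the *critical exponent*
$$\alpha_\kappa(x)=\frac{\log x}{\log(\ell(x)/\kappa)}.$$
It satisfies $\alpha_\kappa(x)\sim\ell(x)$ and $x^{-1/\alpha_\kappa(x)}=\kappa/\ell(x)$, so it has $\Lambda_\infty=\kappa$.

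| Job size distribution, for large $x$ | $\Lambda_\infty$ | $C^*$ | Gittins tail-optimal? |
|---|---|---|---|
| nicely heavy-tailed | $0$ | $1$ | yes |
| tail $e^{-(\log x)^q}$, $1<q<2$ | $0$ | $1$ | yes |
| hazard rate $\ell(x)/x$ | $0$ | $1$ | yes |
| hazard rate $\alpha_\kappa(x)/x$ | $\kappa$ | $e^{-\rho\kappa/(1-\rho)}$ | no |
| hazard rate $\theta\ell(x)/x$, $\theta>1$ | $\infty$ | $0$ | no |
| lognormal, or tail $e^{-(\log x)^q}$ with $q\ge2$ | $\infty$ | $0$ | no |

The heavy-tailed theorem of [12] is the statement (1.1) for the first row.

The other rows are also broadly heavy-tailed. In each, $\alpha$ tends to infinity and grows at most polylogarithmically, which gives the first two conditions of Definition 4.1. Moreover, $\alpha$ varies by a bounded factor on $[x^{1/4},2x]$. Hence $H(2x)-H(x)=O(\alpha(x))$ and $H(\sqrt x)=\Omega(\alpha(x)\log x)$, which gives the third.

### 4.4 Proof Organization

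Section 5 collects the facts about Gittins that we need. Sections 6, 7, and 8 prove Theorems 4.5, 4.6, and 4.7, respectively. Appendix A proves three lemmas about distribution tails that involve no queueing.

## 5 SOAP Background

Assume $\bar F$ is positive, and fix $w>0$. Let $b_0=0$ and $c_0=\inf\{a:r(a)>w\}$. For $k\ge1$, let
$$b_k=\inf\{a>c_{k-1}:r(a)\le w\},\qquad c_k=\inf\{a>b_k:r(a)>w\},$$
with $\inf\emptyset=\infty$. These are the maximal intervals of ages with rank at most $w$. The service a job receives in the $k$th interval is $X_k=(\min\{X,c_k\}-b_k)^+$. Define
$$f_k(y)=E[(X_k-y)^+],\qquad G_w(y)=\sum_{k\ge0}f_k(y),\qquad \rho_0=\lambda E[X_0]\le\rho .$$
Finally, let $w_x=\sup_{a<x}r(a)$ be the worst rank of a job of size $x$. It is finite because $r(a)\le E[X]/\bar F(a)$.

**Lemma 5.1** ([12, Lemma 8.2]). If $b_k\le a<c_k$, then $\int_a^{c_k}\bar F(y)\,dy\le w(\bar F(a)-\bar F(c_k))$.

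Let $V_w$ be the steady-state total service that the jobs present need in order to each complete or reach rank greater than $w$.

**Lemma 5.2** ([10, proof of Lemma 5.2]). $V_w$ is distributed as $Y_1+\dots+Y_N+Y'$, where all variables are independent and
$$P(N=n)=(1-\rho_0)\rho_0^n,\qquad P(Y_i>y)=\frac{\lambda f_0(y)}{\rho_0},\qquad P(Y'>y)=\frac{\lambda\sum_{k\ge1}f_k(y)}{1-\rho_0}.$$
If $\rho_0=0$, then $N=0$.

The next lemma needs no assumption on how $\bar F$ decays, which is what lets us go beyond power laws.

**Lemma 5.3.** For all $w>0$ and $y\ge0$,

1. $G_w(y)\le\min\{E[(X-y)^+],\ w\bar F(y),\ E[X]e^{-y/w}\}$;
2. $P(w_X>w)=\bar F(c_0)\le2\bar F(w/2)$.

*Proof.* (1) We have $f_k(y)=\int_{b_k+y}^{c_k}\bar F$ when $b_k+y<c_k$, and $f_k(y)=0$ otherwise. The intervals $(b_k+y,c_k]$ are disjoint and lie to the right of $y$. This gives the first bound, and with Lemma 5.1 it gives the second.

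Lemma 5.1 also gives $f_k(y)\le w\bar F(b_k+y)=-wf_k'(y)$ for almost every $y<c_k-b_k$. Hence $f_k(y)\le E[X_k]e^{-y/w}$. Summing over $k$ gives the third bound.

(2) The events $\{w_X>w\}$ and $\{X>c_0\}$ coincide. The inequality is trivial if $c_0=\infty$. Otherwise, suppose $r(a)>w$ and put $b=a+w/2$. Then
$$\tfrac w2\bar F(a)\ge\int_a^b\bar F\ge w(\bar F(a)-\bar F(b)),$$
so $\bar F(a)\le2\bar F(b)\le2\bar F(w/2)$. Let $a$ tend to $c_0$ along such ages and use right-continuity. ∎

## 6 Broadly Heavy-Tailed Job Sizes: Tail Asymptotics of Gittins

In this section $X$ is broadly heavy-tailed. Put $\varepsilon=(p-1)/(6p)$ and define three scales:
$$d=t^{1-\varepsilon},\qquad m=t^{1-2\varepsilon},\qquad m_0=t^{1-3\varepsilon}.$$
Since $m_0^p=t^{(p+1)/2}$, all three grow faster than $t^{1/p}$.

Call a nonnegative function $f(t)$ *negligible* if $f(t)=O(\bar F(\sqrt t)^c)$ for some $c>0$. For $K\ge1$, let
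$$\omega_K(t)=\sup_{y\le Kt}\frac{\bar F(y/2)}{\bar F(y)}.$$
The following lemma is proved in Appendix A.

**Lemma 6.1.** Fix $K\ge1$.

1. If $f$ is negligible, then $\omega_K(t)^jf(t)\to0$ for every fixed $j$. In particular, $f(t)\bar F(t/K)=o(\bar F(Kt))$.
2. The function $te^{-t^\varepsilon/2}$ is negligible and is $o(\bar F(Kt))$.
3. The functions $t\bar F(m_0/2)$, $E[X;X>m_0]$, and $E[t+w_X;w_X>m_0]$ are negligible.

### 6.1 Upper Bound

We show that jobs of size at most $u-d$ contribute almost nothing to the tail. Section 8 uses the full strength of this statement.

**Proposition 6.2.**

1. $\sup_{x\le u-d}P(T(x)>t)$ is negligible.
2. $P(T_{\rm Gtn}>t,\ X\le u-d)=o(\bar F(Kt))$ for every $K\ge1$.

*Proof.* Condition on $X=x\le u-d$, and use the notation of Section 5 with $w=\max\{w_x,m_0\}$. All constants below are uniform in $x$.

*Step 1: reduction to a sum.* While $J$ is present, the server is busy and serves only jobs of rank at most $w$. So by time $t$, it can have delayed $J$ by at most $S$, the sum of $V_w$ and of one copy of $X_0$ for each arrival in $(0,t)$. Therefore
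$$T(x)>t\quad\Longrightarrow\quad S\ge t-x\ge\rho t+d.\tag{6.1}$$

By PASTA and Lemma 5.2, the terms of $S$ form three independent groups: a Poisson$(\lambda t)$ number of copies of $X_0$, the terms $Y_1,\dots,Y_N$, and the single term $Y'$. The expected number of terms exceeding $y$ is
$$\nu(y)=\lambda tP(X_0>y)+\frac{\lambda G_w(y)}{1-\rho_0}.$$
Lemma 5.3(1) gives three bounds:
$$\nu(m)\le\psi(t):=\lambda t\bar F(m)+\frac{\lambda E[X;X>m]}{1-\rho},\tag{6.2}$$
$$\nu(y)\le\frac{\lambda(t+w)}{1-\rho}\bar F(y)\quad\text{for all }y>0,\tag{6.3}$$
$$\nu(m)=O(te^{-t^\varepsilon/2})\quad\text{if }w=m_0.\tag{6.4}$$
For (6.4) we also used $P(X_0>m)\le(2/m)G_w(m/2)$. By Lemma 6.1(3), $\psi$ is negligible.

*Step 2: small terms.* Call a term *large* if it exceeds $m$, and let $S'$ be the sum of the remaining terms. We bound $E[e^{S'/m}]$ one group at a time.

- Since $e^v-1\le v+v^p$ on $[0,1]$, the Poisson group contributes a factor of at most $\exp(\rho t/m+\lambda tE[X^p]/m^p)=O(e^{\rho t/m})$.
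- For the second group, let $z=E[e^{\min\{Y_1,m\}/m}]$. Since $e^v-1\le2v$ on $[0,1]$,
$$\rho_0(z-1)\le\frac{2\lambda}{m}\int_0^mE[(X-y)^+]\,dy\to0 .$$
So for large $t$ this group contributes at most $(1-\rho_0)/(1-\rho_0z)\le2$.
- The term $Y'$ contributes at most $e$.

Markov's inequality now gives
$$P(S'\ge\rho t+d)=O(e^{-d/m})=O(e^{-t^\varepsilon}).\tag{6.5}$$
Outside this event, (6.1) requires at least one large term. Thus
$$P(T(x)>t)\le O(e^{-t^\varepsilon})+\nu(m).\tag{6.6}$$
Together with (6.2), this proves (1).

*Step 3: large terms.* For (2), we split the sizes $x\le u-d$ into three cases.

Sizes $x>u/2$ contribute at most $\bar F(u/2)$ times a negligible function, by (1). This is $o(\bar F(Kt))$ by Lemma 6.1(1), applied with a larger $K$ if necessary.

Sizes with $w_x\le m_0$ contribute $o(\bar F(Kt))$, by (6.4), (6.6), and Lemma 6.1(2).

It remains to treat $x\le u/2$ with $w=w_x>m_0$. Outside the event in (6.5), $T(x)>t$ forces the large terms to sum to more than $u/2-d$, which exceeds $u/4$ for large $t$. So in one of the three groups they sum to more than $u/12$. If that group has exactly $k$ large terms, one of them exceeds $u/(12k)$.

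Within each group the terms are i.i.d. and independent of their number $M$. Also $E\binom Mk\le E[M]^k$, because $M$ is Poisson, geometric, or equal to $1$. A union bound over groups, $k$-subsets, and the choice of the largest term gives
$$P(T(x)>t)\le O(e^{-t^\varepsilon})+3\sum_{k\ge1}k\,\nu(m)^{k-1}\,\nu\Big(\frac u{12k}\Big).$$

Fix $j$ with $2^j\ge12K/(1-\rho)$. Then $\bar F(u/(12k))\le\omega_K^{j+k}\bar F(Kt)$. By (6.2) and (6.3), the series is at most
$$O(t+w_x)\,\omega_K^{j+1}\bar F(Kt)\sum_{k\ge1}k(\omega_K\psi)^{k-1}.$$
The last sum is bounded because $\omega_K\psi\to0$. Integrating over $x$, this case contributes
$$O(e^{-t^\varepsilon})+O\big(\omega_K^{j+1}E[t+w_X;w_X>m_0]\big)\bar F(Kt),$$
which is $o(\bar F(Kt))$ by Lemma 6.1. ∎

### 6.2 Lower Bound

The Gittins rank need not be monotonic, so a large job might finish during a stretch of low rank. We show that such stretches are too short to matter.

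**Proposition 6.3.** $P(T_{\rm Gtn}>t)\ge(1-o(1))\bar F(u+3d)$.

*Proof.* Take $w=d/2$. By Definition 4.1(2), applied with $\varepsilon/2$,
$$\bar F(u-d)\sim\bar F(u+3d).\tag{6.7}$$
If $r\le w$ throughout $(u+2d,u+3d)$, Lemma 5.1 gives $d\,\bar F(u+3d)\le w\bar F(u+2d)$. For large $t$ this contradicts (6.7). So some age $a\in(u+2d,u+3d)$ has $r(a)>w$.

Let $D$ be the sum of $(\text{size}-c_0)^+$ over the arrivals in $(0,t)$. By Hölder's inequality, Lemma 5.3(2), and Markov's inequality,
$$E[D]\le\lambda t\,E[X^p]^{1/p}\bar F(c_0)^{1-1/p}=O(td^{1-p})=o(d).$$
Together with (3.1), this shows that the event
$$\mathcal E=\{D\le d/2,\text{ and }A(\tau)\ge\rho\tau-d/2\text{ for all }\tau\le t\}$$
has probability $1-o(1)$. It is independent of $X$.

Suppose that $\mathcal E$ occurs, $X>u+3d$, and $T_{\rm Gtn}\le t$. Then $J$ is served at age $a$ at some time $\tau\le t$. At that time every other job present has rank greater than $w$, and hence age at least $c_0$. Therefore
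$$\tau\ge a+A(\tau)-D\ge a+\rho\tau-d.$$
This gives $(1-\rho)\tau>u$, contradicting $\tau\le t$. So $\mathcal E\cap\{X>u+3d\}$ implies $T_{\rm Gtn}>t$. ∎

*Proof of Theorem 4.5.* Propositions 6.2 and 6.3 give
$$(1-o(1))\bar F(u+3d)\le P(T_{\rm Gtn}>t)\le\bar F(u-d)+o(\bar F(t)).$$
By (6.7), both sides are asymptotic to $\bar F(u)$. ∎

## 7 Up to the Boundary: A Lower Bound for Every Policy

To finish a job of size a little over $u+\rho s$ within time $t$, a policy must delay $t^{1-o(1)}$ other jobs by more than $s$. The next proposition makes this tradeoff precise.

**Proposition 7.1.** Suppose $E[X^p]<\infty$ with $p\in(1,2)$. Let $\zeta=t/(\log t)^2$ and $B=3+3/(p-1)$. For all large $t$, all policies $\pi$, and all $s\in(0,t]$,
$$P(T_\pi>t)\ge(1-o(1))\,\bar F(u+\rho s+3\zeta)-\frac{(\log t)^B}{t}P(T_\pi>s),$$
where the $o(1)$ term depends on neither $\pi$ nor $s$.

*Proof.* Let $\mu=(\log t)^{3/(p-1)}$. Let $\mathcal E$ be the event that

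- $A(\tau)\ge\rho\tau-\zeta$ for all $\tau\le t$, and
- the jobs of size greater than $\mu$ arriving in $(0,t)$ have total size at most $\zeta$.

The second requirement fails with probability at most $\lambda tE[X^p]\mu^{1-p}/\zeta=O(1/\log t)$. With (3.1), this gives $P(\mathcal E)\to1$.

Call $J$ *rushed* if $\mathcal E$ occurs, $X>u+\rho s+3\zeta$, and $T_\pi\le t$. Since $\mathcal E$ is independent of $X$,
$$P(T_\pi>t)\ge P(\mathcal E)\,\bar F(u+\rho s+3\zeta)-P(J\text{ is rushed}).\tag{7.1}$$

Suppose $J$ is rushed, and let $\tau=T_\pi$. Then $\tau\ge X>u+\rho s\ge s$. The jobs arriving in $(0,\tau-s)$ bring at least $\rho(\tau-s)-\zeta$ work, and by time $\tau$ they have received at most $\tau-X$ service. Their unfinished work at time $\tau$ is therefore at least
$$X-(1-\rho)\tau-\rho s-\zeta>2\zeta .$$
Jobs larger than $\mu$ account for at most $\zeta$ of this work. So at least $\zeta/\mu$ of these jobs are unfinished at time $\tau$, and each has response time greater than $s$. Say that $J$ *charges* each unfinished job that arrived in $(0,\tau-s)$.

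Define being rushed and charging in the same way for every job, relative to its own arrival time. All rushed jobs that charge a job arriving at time $v$ are served entirely within $[v-t,v+t]$. Each has size greater than $u$, so there are at most $2/(1-\rho)$ of them.

By stationarity, the expected number of charges a job makes equals the expected number it receives. Hence
$$\frac\zeta\mu\,P(J\text{ is rushed})\le\frac2{1-\rho}\,P(T_\pi>s).$$
Substituting this into (7.1) completes the proof. ∎

To choose $s$, we compare $\alpha$ with the critical exponent. Write $I_\kappa(x,y)=\int_x^y\alpha_\kappa(z)\,dz/z$. The next lemma is proved in Appendix A.

**Lemma 7.2.** Fix $\kappa,\theta>0$ and let $x\to\infty$.

1. If $\kappa>\Lambda_+$, then $H(y)-H(x)\le I_\kappa(x,y)+o(1)$ uniformly in $y\ge x$. If $\kappa<\Lambda_-$, then $H(y)-H(x)\ge I_\kappa(x,y)-o(1)$ uniformly in $y\ge x$.
2. If $y=x+(\theta+o(1))x/\ell(x)$, then $I_\kappa(x,y)\to\theta$.
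3. With $Q=\theta\ell(x)/\kappa$, both $I_\kappa(x/Q,x)$ and $I_\kappa(x,Qx)$ equal $\log x+(\log\theta+o(1))\ell(x)$.

*Proof of Theorem 4.6.* Fix $\kappa>\Lambda_+$ and $\theta\in(0,1)$. Apply Proposition 7.1 with $s=\kappa t/(\theta\ell(u))$.

Since $C_\pi<\infty$, parts (1) and (3) of Lemma 7.2 give
$$P(T_\pi>s)=O\big(\bar F((1-\rho)s)\big)\le u\,e^{(\log\theta+o(1))\ell(u)}\,\bar F(u).$$
We have $\log\theta<0$ and $\log\log t=o(\ell(u))$. So the subtracted term in Proposition 7.1 is $o(\bar F(u))$.

For the main term, note that
$$\rho s+3\zeta=\Big(\frac{\rho\kappa}{\theta(1-\rho)}+o(1)\Big)\frac u{\ell(u)}.$$
Parts (1) and (2) of Lemma 7.2 then give
$$\liminf_{t\to\infty}\frac{P(T_\pi>t)}{\bar F(u)}\ge\exp\Big(-\frac{\rho\kappa}{\theta(1-\rho)}\Big).$$
Let $\theta\uparrow1$ and $\kappa\downarrow\Lambda_+$. ∎

## 8 Past the Boundary: Improving on Gittins

Proposition 7.1 suggests how to beat Gittins: let small jobs fall behind by a controlled amount, and give the time saved to the large job. We do this by replaying the Gittins schedule with a lag.

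### 8.1 Gittins with Advances

Fix a nondecreasing Lipschitz function $g$ with $g(0)=0$. Run Gittins on the same input in a *shadow queue* with its own clock $\sigma$.

Consider one busy period $[\sigma_0,\sigma_1]$ of the shadow queue, whose jobs $j$ have sizes $x_j$. Let $a_j(\sigma)$ be the shadow age of job $j$, equal to $0$ before it arrives and to $x_j$ after it completes. Let $R(\sigma)=\max_ja_j(\sigma)$.

Job $j$ *owns* level $a>0$ if it is the first job of the busy period to reach shadow age $a$, with ties broken by arrival order. Its *advance* is
$$e_j(\sigma)=\int_0^{a_j(\sigma)}\mathbf 1(j\text{ owns }a)\,g'(a)\,da .$$
Each level up to $R(\sigma)$ has exactly one owner, so $\sum_je_j(\sigma)=g(R(\sigma))$.

**Definition 8.1.** Let
$$\tilde a_j(\sigma)=\min\{x_j,\ a_j(\sigma)+e_j(\sigma)\},\qquad\Theta(\sigma)=\sigma_0+\sum_j\tilde a_j(\sigma).$$
*Gittins with advances $g$* is the schedule in which each job $j$ has age $\tilde a_j(\sigma)$ at real time $\Theta(\sigma)$.

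**Lemma 8.2.** Gittins with advances is a work-conserving nonclairvoyant policy, and
$$\sigma\le\Theta(\sigma)\le\sigma+g(R(\sigma)).$$

*Proof.* The inequalities follow from $\sigma=\sigma_0+\sum_ja_j(\sigma)$ and $a_j\le\tilde a_j\le a_j+e_j$.

Each $\tilde a_j$ is continuous and nondecreasing, and $\Theta$ maps $[\sigma_0,\sigma_1]$ onto itself. Wherever $\Theta$ is constant, so is every $\tilde a_j$. The schedule is therefore well defined, and it works at total rate one throughout the busy period. No job is served before it arrives, because $\Theta(\sigma)\ge\sigma$.

To run the shadow queue up to time $\sigma$, we need the arrivals up to $\sigma$, and we need to know which jobs complete by ages $a_j(\sigma)$. Since $\sigma\le\Theta(\sigma)$ and $a_j\le\tilde a_j$, both have been observed by real time $\Theta(\sigma)$. The minimum with $x_j$ only says that service stops at completion. So the schedule is nonclairvoyant. It is stationary because the same rule is applied in every busy period. ∎

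### 8.2 Tail and Mean of Gittins with Advances

*Proof of Theorem 4.7.* Fix $\kappa\in(0,\Lambda_-)$ and $\eta\in(0,\rho/3)$, and put $\gamma=(1-\eta)^2\kappa/(1-\rho)$. For a large constant $a_0$, let $g=0$ on $[0,a_0]$ and
$$g(a)=\gamma\Big(\frac a{\ell(a)}-\frac{a_0}{\ell(a_0)}\Big)\qquad\text{for }a>a_0 .$$
Let $\pi$ be Gittins with advances $g$. Here $T_{\rm Gtn}$ denotes the response time of $J$ in the shadow queue. By Lemma 8.2, for $0\le\sigma\le T_{\rm Gtn}$,
$$a_J(\sigma)+e_J(\sigma)\ge X\quad\Longrightarrow\quad T_\pi\le\sigma+g(R(\sigma)).\tag{8.1}$$

*Step 1: other large jobs.* Let $Z$ be the largest size among the jobs that arrived before $J$ in its busy period or that arrive in $(0,t]$, with $Z=0$ if there are none. Then $Z$ is independent of $X$. For $\sigma\le\min\{t,T_{\rm Gtn}\}$,
$$R(\sigma)\le\max\{Z,a_J(\sigma)\},\quad\text{and }J\text{ owns every level in }(Z,a_J(\sigma)].\tag{8.2}$$

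Since $\alpha_\kappa\to\infty$, Lemma 7.2(1) gives $\bar F(z')\le2(z/z')^3\bar F(z)$ for all large $z$ and all $z'\ge z$. Hence $E[X^2]<\infty$, the stationary workload $W$ has finite mean, and $E[X;X>z]=O(z\bar F(z))$.

Jobs larger than $z$ arrive at rate $\lambda\bar F(z)$. The mean time from such an arrival to the end of its busy period is $(E[W]+E[X\mid X>z])/(1-\rho)$. The product of these two quantities bounds the fraction of time at which the current busy period has already included such a job. By PASTA and a union bound over arrivals in $(0,t]$,
$$P(Z>z)=O\big((t+z)\bar F(z)\big)\qquad\text{for large }z.\tag{8.3}$$

*Step 2: jobs slightly larger than $u$ finish on time.* Let
$$\Delta=g(u)\sim\frac{\gamma u}{\ell(u)},\qquad x^*=u+(\rho-3\eta)\Delta .$$
We claim that
$$P(T_\pi>t,\ X\le x^*)=o(\bar F(u)).\tag{8.4}$$
Define $y$ by $g(y)=(1-\eta)t$. Then $y\sim u\ell(u)/((1-\eta)\kappa)$. For large $t$, it follows that $y\ge(1+\eta)u\ell(u)/\kappa\ge x^*$. Assume $X\le x^*$ and consider three cases.

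*Case 1: $Z>y$.* By (8.3) and parts (1) and (3) of Lemma 7.2, this case has probability at most
$$O(u\ell(u))\cdot u^{-1}e^{-(\log(1+\eta)+o(1))\ell(u)}\,\bar F(u)=o(\bar F(u)).$$

*Case 2: $\eta u<Z\le y$.* If $T_{\rm Gtn}\le\eta t$, then (8.1) and (8.2) give $T_\pi\le\eta t+g(y)=t$. So this case contributes at most
$$P(T_{\rm Gtn}>\eta t,\ X\le\eta u/2)+\bar F(\eta u/2)\,P(Z>\eta u).$$
The first term is $o(\bar F(u))$ by Proposition 6.2(2), applied at time $\eta t$. By (8.3) and Lemma 6.1(3), $P(Z>\eta u)$ is negligible. So the second term is $o(\bar F(u))$ by Lemma 6.1(1).

*Case 3: $Z\le\eta u$.* Put
$$v=u-(1-\rho+\eta)\Delta,\qquad t'=t-\Delta .$$
Let $\sigma$ be the shadow time at which $J$ reaches age $\min\{X,v\}$. If $X\le v$, the hypothesis of (8.1) holds trivially. If $X>v$, it holds for large $t$ because, by (8.2),
$$a_J(\sigma)+e_J(\sigma)\ge v+g(v)-g(\eta u)=u+(\rho-2\eta+o(1))\Delta\ge x^*$$
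whenever $\sigma\le t$. So $\sigma\le t'$ implies $T_\pi\le t'+g(v)\le t$.

Gittins uses only ages, so given $X>v$, the time $\sigma$ is distributed as $T(v)$. This case therefore contributes at most
$$P(T_{\rm Gtn}>t',\ X\le v)+\bar F(v)\,P(T(v)>t').$$
For large $t$ we have $(1-\rho)t'-v=\eta\Delta\ge(t')^{1-\varepsilon}$, so Proposition 6.2 applies at time $t'$. Its second part shows that the first term is $o(\bar F(u))$. Its first part and Lemma 6.1(1) show the same for the second term. This proves (8.4).

*Step 3: the tail constant.* By (8.4), $P(T_\pi>t)\le\bar F(x^*)+o(\bar F(u))$. Parts (1) and (2) of Lemma 7.2 give
$$C_\pi\le e^{-(\rho-3\eta)\gamma}=\exp\Big(-\frac{(\rho-3\eta)(1-\eta)^2\kappa}{1-\rho}\Big).$$
As $\eta\downarrow0$ and $\kappa\uparrow\Lambda_-$, the right side tends to $\exp(-\rho\Lambda_-/(1-\rho))$. Fix $\eta$ and $\kappa$ that bring it within $\delta$ of this limit. The bound does not depend on $a_0$.

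*Step 4: the mean.* Let $L$ be the length of the busy period containing $J$. It has finite mean because $E[X^2]<\infty$. No age in this busy period exceeds $L$, so (8.1) gives
$$T_\pi\le T_{\rm Gtn}+g(L)\le T_{\rm Gtn}+\gamma L\,\mathbf 1(L>a_0).$$
For large enough $a_0$, the last term has mean at most $\delta$. ∎

## 9 Conclusion

Gittins keeps the reduced-load tail for all broadly heavy-tailed job sizes, but that tail is optimal for only part of the class. The boundary, at hazard rate about $\log x/(x\log\log x)$, lies strictly between the power laws and the lognormals. Its location does not depend on the load.

### 9.1 Returning to the Motivating Questions

Theorem 4.5 answers Question 1.1 affirmatively for broadly heavy-tailed sizes. When in addition $\Lambda(x)$ converges, Theorem 4.8 answers Question 1.2: Gittins cannot be improved exactly when the limit is zero. Under the same assumptions, the answer to Question 1.3 is no. By Theorem 4.7, a nonclairvoyant policy can come arbitrarily close to the optimal tail constant and to Gittins's mean at the same time.

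Several cases remain outside our results. If $\Lambda(x)$ oscillates, we obtain only the two bounds of Theorems 4.6 and 4.7. We have not shown that $C^*$ is attained past the boundary. Finally, Weibull tails violate Definition 4.1 and are not covered.

## Appendix A: Deferred Proofs

We repeatedly use the fact that $a\mapsto ax^{-1/a}$ is increasing for each $x>1$.

*Proof of Lemma 4.4.* (1) The condition on the Matuszewska indices gives $\bar F(x)=O(x^{-a})$ for some $a>1$, and hence a finite moment of order above one.

Let $x_n=\exp(n^{2/3})$. Then $\log x_{n+1}-\log x_n\sim\frac23(\log x_n)^{-1/2}$, so $x_{n+1}\sim x_n$. Intermediate regular variation gives $H(x_{n+1})-H(x_n)\to0$. Interpolate $H$ between the points $x_n$, linearly in $\log x$. By monotonicity, the interpolant differs from $H$ by $o(1)$. Its slope with respect to $\log x$ is therefore a local exponent, and this slope is $o(\sqrt{\log x})$.

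(2) At $a=\theta\ell(x)$, we have
$$ax^{-1/a}=\frac{\theta(\log x)^{1-1/\theta}}{\log\log x}.$$
This tends to $0$ for $\theta=1$ and to $\infty$ for $\theta>1$.

(3) By the same formula, $\Lambda_+<\infty$ implies $\alpha(x)\le2\ell(x)$ for large $x$. Thus
$$H(x+x^{1-\varepsilon})-H(x)=O(x^{-\varepsilon}\ell(x))+o(1)\to0,$$
and $H(2x)-H(x)=O(\ell(x))=o(\log x)$. Markov's inequality gives $H(\sqrt x)\ge\frac12\log x-\log E[X]$, so all conditions of Definition 4.1 hold. ∎

*Proof of Lemma 6.1.* (1) Since $H$ increases to infinity, Definition 4.1(3) gives $\log\omega_K(t)=o(H(\sqrt{Kt}))$. It also gives $H(2x)\sim H(x)$, so $H(\sqrt{Kt})\sim H(\sqrt t)$. Hence $\omega_K(t)^j\bar F(\sqrt t)^c\to0$ for all $j$ and all $c>0$. For the last claim, note that $\bar F(t/K)\le\omega_K(t)^j\bar F(Kt)$ when $2^j\ge K^2$.

(2) Fix $\beta\in(0,1)$. By Definition 4.1(2), for large $x$ a step from $x$ to $x+x^{1-\beta}$ raises $H$ by at most $1$. So $H(2x)-H(x)\le x^\beta+1$ for large $x$, and summing over dyadic scales gives $H(x)=O(x^\beta)$. Taking $\beta<\varepsilon$ proves both claims.

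(3) Let $q=\bar F(m_0/2)$, which is at most $\bar F(\sqrt t)$ for large $t$. Markov's inequality gives $q=O(t^{-(p+1)/2})$, so $tq=O(q^{(p-1)/(p+1)})$.

By Lemma 5.3(2), $P(w_X>m_0)\le2q$ and $E[w_X^p]\le2^{p+1}E[X^p]$. Hölder's inequality then shows that $E[X;X>m_0]$ and $E[w_X;w_X>m_0]$ are both $O(q^{1-1/p})$. ∎

*Proof of Lemma 7.2.* (1) Recall that $\alpha_\kappa(x)x^{-1/\alpha_\kappa(x)}\to\kappa$. So for large $x$, $\kappa>\Lambda_+$ implies $\alpha(x)\le\alpha_\kappa(x)$, and $\kappa<\Lambda_-$ implies $\alpha(x)\ge\alpha_\kappa(x)$. By Definition 4.2, $H(y)-H(x)=\int_x^y\alpha(z)\,dz/z+o(1)$ uniformly in $y\ge x$, which proves the claim.

(2) and (3) Uniformly over $z\in[x/(\log x)^2,\ x(\log x)^2]$, we have $\log z=(1+O(1/\ell(x)))\log x$. Therefore
$$\alpha_\kappa(z)=(1+O(1/\ell(x)))\,\alpha_\kappa(x).$$
Part (2) follows because $\alpha_\kappa(x)\sim\ell(x)$. Each integral in part (3) equals
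$$(1+O(1/\ell(x)))\,\alpha_\kappa(x)\log Q=(1+O(1/\ell(x)))\,(\log x+\alpha_\kappa(x)\log\theta).$$
This is $\log x+\alpha_\kappa(x)\log\theta+O(\log\log x)$, and $\log\log x=o(\ell(x))$. ∎
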